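# How Many Dimensions Survive Class Imbalance in Supervised Contrastive Learning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** On balanced data, the supervised contrastive (SupCon) loss is minimized by placing the $C$ classes at the vertices of a regular simplex. For general class sizes the minimizer has been known only as the solution of a convex program, and Behnia and Thrampoulidis (2024) left its characterization open. What shapes can it take? We show that, given at least $C-1$ dimensions, it is a nondegenerate simplex for all class sizes and every inverse temperature $\beta$. Its edge lengths follow a formula with two parameters per class. At most one vertex is shared, and it holds the smallest classes. We deduce a dimension gap: the optimal embedding spans either exactly $C-1$ dimensions or at most $(1+o(1))\beta/\log\beta$, whatever the number and sizes of the classes. This bound is sharp, including its constant. The proofs develop the random-representative and Gram-matrix arguments of Awasthi, Dikkala and Kamath (2022).

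## 1 Introduction

Supervised contrastive learning (Khosla et al., 2020) trains an encoder to give similar embeddings to inputs with the same label and dissimilar embeddings to the rest. Each of $n$ samples receives a unit vector $z_i\in\mathbb R^d$. If $P(i)$ is the set of other samples with the label of $i$, the objective is

$$
\mathcal L_{\rm SC}(z)=\sum_{i=1}^n\frac{-1}{|P(i)|}\sum_{p\in P(i)}\log\frac{e^{\beta z_i^\top z_p}}{\sum_{l\ne i}e^{\beta z_i^\top z_l}}. \tag{1}
$$

Here $\beta>0$ is the inverse temperature, and $\beta=10$ is a common choice.

When the $C$ classes have equal sizes and $d\ge C-1$, the minimizer sends them to the vertices of a regular simplex (Graf et al., 2021). Real class sizes are rarely equal, and imbalance distorts this geometry. It can even send distinct classes to the same point, after which no classifier can separate them. Fang et al. (2021) discovered this effect for cross-entropy and named it *minority collapse*.

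Much less is known about SupCon. Behnia and Thrampoulidis (2024) obtained a block structure for data with two class sizes, and left the characterization of global solutions for general training distributions to future work. Vock et al. (2026) proved that the optimal Gram matrix is unique and that each class collapses to a point when $d\ge C$. These results do not determine the rank of the optimum, which classes merge, or when they do. We therefore ask:

> *Which configurations minimize the SupCon loss when the class sizes are arbitrary?*

**Our Contributions.**

- In Section 3 we characterize the minimizer for all class sizes and temperatures (Theorem 3.3). The distinct class vectors are always affinely independent, and their distances are determined by $2C$ scalar equations. Only one group of classes can merge, and it has fewer samples in total than any other single class.
- In Section 4.1 we prove that an optimum that loses even one dimension spans fewer than $2\beta+3$. With $1000$ classes and $\beta=10$, its dimension is either $999$ or at most $22$. We also show that the merged classes form at most an $e^{-\beta-1}/\beta$ fraction of the data.
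- In Section 4.2 we find the exact condition for collapse with any number of equal majority classes. It follows that the largest dimension compatible with minority collapse is $(1+o(1))\beta/\log\beta$.

Like the question of Behnia and Thrampoulidis, our results concern global minimizers of the full-batch loss with unconstrained features. They describe what the objective prefers, apart from the effects of architecture and optimizer.

## 2 Supervised Contrastive Learning with Unconstrained Features

There are $C\ge2$ classes, of sizes $n_1,\dots,n_C\ge2$, and $n=\sum_c n_c$. We minimize (1) over all $z_1,\dots,z_n\in\mathbb S^{d-1}$.

**Definition 2.1.** An embedding is *class-collapsed* if all samples of each class $c$ have the same vector $u_c$. It exhibits *minority collapse* if moreover $u_c=u_j$ for some $c\ne j$.

**Class-level objective.** For a symmetric $C\times C$ matrix $Z$ with unit diagonal, write

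$$
L_{cj}=\beta(1-Z_{cj}),\qquad E_{cj}=e^{-L_{cj}},\qquad F(Z)=\sum_c n_c\log\Big(n_c-1+\sum_{j\ne c}n_jE_{cj}\Big).
$$

A class-collapsed embedding has loss $F(Z)$, where $Z_{cj}=u_c^\top u_j$. Such Gram matrices are *correlation matrices*: they are positive semidefinite with unit diagonal. Since $n_c>1$, the $c$-th term of $F$ is strictly convex in the off-diagonal entries of row $c$. Hence $F$ is strictly convex.

### 2.1 Related Work

The regular simplex appears in the neural collapse phenomenon of Papyan et al. (2020). For cross-entropy, its deformation under imbalance was studied by Fang et al. (2021), Thrampoulidis et al. (2022), and Hong and Ling (2024). For SupCon, symmetry can be restored by modifying the loss (Zhu et al., 2022) or by requiring nonnegative features (Kini et al., 2024). Jeong et al. (2026) study when the regular simplex fails to be optimal on long-tailed data.

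Our method starts from Awasthi et al. (2022), who analyze a population loss with $k$ independent negatives. They collapse each class onto a randomly drawn member and observe that the remaining objective is convex in $Z$. For equal class probabilities they finish with the inequality $\|\sum_cu_c\|^2\ge0$. For unequal probabilities they solve the convex program numerically. We show that for SupCon the bounds $Z_{cj}\le1$, together with one weighted inequality $\|\sum_cw_cu_c\|^2\ge0$, always certify the optimum.

The closest results are those of Behnia and Thrampoulidis (2024), Vock et al. (2026) and Nguyen et al. (2026). We compare with them in Section 5.

## 3 Structural Results

### 3.1 Collapse within classes

**Proposition 3.1.** *For all $d$, $\beta$ and class sizes, every minimizer of $\mathcal L_{\rm SC}$ is class-collapsed.*

*Proof Sketch.* Following Awasthi et al. (2022), replace each class by copies of one uniformly chosen member. Positive similarities rise to $1$, while concavity of the logarithm controls the expected contribution of the negatives. Details are in Appendix A.1.

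### 3.2 The optimal simplex

For $a,D\in(0,\infty)^C$ and all $c,j$, including $c=j$, define

$$
H_{cj}=a_ca_j\frac{D_cD_j}{D_c+D_j},\qquad s_c=-\log H_{cc}.
$$

**Definition 3.2.** The *balance equations* for $a$, $D$ and a symmetric matrix $Z$ with unit diagonal are

$$E_{cj}=\min\{1,H_{cj}\}\quad\text{for all }c\ne j,\tag{B1}$$

$$D_c=n_c-1+\sum_{j\ne c}n_jE_{cj}\quad\text{for all }c,\tag{B2}$$

$$\sum_j n_ja_jZ_{cj}=0\quad\text{for all }c.\tag{B3}$$

Given a solution, class $c$ is *light* if $s_c\le0$ and *heavy* otherwise.

Equation (B1) expresses $Z$ through $(a,D)$, so this is a system of $2C$ equations in $2C$ unknowns. It contains no semidefinite constraint.

**Theorem 3.3.** *For all class sizes and all $\beta>0$, the balance equations have exactly one solution. Its matrix $Z$ is a correlation matrix, and it is the unique minimizer of $F$ among correlation matrices. Let $r=\operatorname{rank}Z$, and let $u_1,\dots,u_C$ have Gram matrix $Z$.*

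1. *The distinct vectors $u_c$ are the $r+1$ vertices of a nondegenerate simplex, with the origin in its relative interior.*
2. *For $c\ne j$,*
$$
\frac\beta2\|u_c-u_j\|^2=\max\Big\{0,\ \frac{s_c+s_j}2+\log\frac{D_c+D_j}{2\sqrt{D_cD_j}}\Big\}.
$$
3. *Two classes share a vertex if and only if both are light. The light classes together have fewer samples than any heavy class.*
4. *A proper subset of at least two classes shares a vertex if and only if, when these classes are relabeled as one class, that class is light for the new sizes.*
5. *If $d\ge r$, and in particular if $d\ge C-1$, the minimizers of $\mathcal L_{\rm SC}$ are exactly the class-collapsed embeddings with Gram matrix $Z$.*

*Proof Sketch.* Replace the constraint $Z\succeq0$ by $Z_{cj}\le1$ and $w^\top Zw\ge0$, and choose $w$ to maximize the resulting Lagrangian lower bound. The optimality conditions are the balance equations, with $w_c=n_ca_c$.

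The main task is to show that the solution of this relaxation is positive semidefinite. If every class is heavy, this follows because $\log(x+y)$ is a conditionally negative definite kernel. Light classes contribute terms of the wrong sign. We show that they all coincide and have the smallest softmax denominator $D_c$. This gives an inequality by which the heavy classes absorb the remaining negative term. The full proof is in Appendices A.2–A.5.

For equal class sizes, uniqueness and (B3) give $Z_{cj}=-1/(C-1)$, which recovers the regular simplex.

## 4 Minority Collapse

Throughout this section $d\ge C-1$. By Theorem 3.3, $r<C-1$ holds exactly when minority collapse occurs.

### 4.1 A gap in the possible dimensions

**Theorem 4.1.** *Suppose the optimum exhibits minority collapse, with $m$ samples at the shared vertex. Then:*

1. $r<2\beta+3$.
2. $(r-2T-4)(1-1/T)\log(T/2)\le\beta+\log2$ *for every* $T\ge4$.
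3. $m\le(n-m)\,e^{-\beta-1}/\beta$.

*Proof Sketch.* Equation (B3) at the shared vertex fixes a weighted sum of its squared distances to the other $r$ vertices. The inequality that gave positive semidefiniteness forces all but a few of these vertices to contribute roughly $\log r$ or more to a total of $\beta$. See Appendix B.1.

Since $m\ge4$, part 3 shows that at $\beta=10$ every data set with at most $2.39$ million samples has an optimum of full dimension $C-1$, however imbalanced it is.

### 4.2 Exact conditions for collapse

**Theorem 4.2.** *Suppose there are $K$ majority classes of size $N$, and at least two minority classes whose sizes are arbitrary and sum to $m\le N$. Say that the minority merges if all its classes share a vertex. In that case $r=K$.*

1. *For $K=1$, put $q=e^{-2\beta}$. The minority merges if and only if*
$$
Nq\Big(1+\frac{m-1+Nq}{N-1+mq}\Big)\ge2m .
$$
2. *For $K\ge2$, define the following functions of $x$:*
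$$
A=e^{-\beta(1+x)},\qquad B=e^{-\beta K(1-x^2)/(K-1)},\qquad t=\frac{N-1+(K-1)NB+mA}{m-1+KNA}.
$$
*The equation $2KNxB=mA(1+t)$ has exactly one root in $(0,1)$. The minority merges if and only if $A^2(1+t)^2\ge4Bt$ at that root.*
3. *For $K\ge2$, put*
$$
t_K=\frac{e^\beta+(K-1)e^{-\beta/(K-1)}}K,\qquad \Gamma_K=e^{-\beta\frac{K-2}{K-1}}\,\frac{(1+t_K)^2}{4t_K}.
$$
*For all sufficiently large $N/m$, the minority merges if $\Gamma_K>1$ and does not merge if $\Gamma_K<1$.*
4. *For $K\ge2$, the minority merges whenever $\beta\ge(K-1)\log(120K)$ and $N/m\ge\beta e^{\beta K/(K-1)}$.*

For example, at $\beta=10$ we have $\Gamma_4\approx1.75$ and $\Gamma_5\approx0.61$. Extreme imbalance merges the minority when there are four majority classes, but not when there are five.

Combining the two theorems shows that the gap is sharp. Theorem 4.2 and the following corollary are proved in Appendix B.2.

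**Corollary 4.3.** *Consider all $C$ and all class sizes for which minority collapse occurs. As $\beta\to\infty$, the largest possible dimension of the optimum is*
$$(1+o(1))\,\frac{\beta}{\log\beta}.$$
*The supremum of the merged fraction $m/n$ lies between $e^{-\beta}\beta^{-3-o(1)}$ and $e^{-\beta-1}/\beta$.*

## 5 Comparing our Results with Prior Work

**Comparing with results for SupCon.** Behnia and Thrampoulidis (2024) prove class collapse, and uniqueness for $d>C$, under the condition $\beta<\frac12\log\frac{n-1}{\max_c n_c-1}$. For two class sizes they reduce the optimum to a few unknown scalars. Vock et al. (2026) remove the temperature condition when $d\ge C$, and show that classes of equal size play symmetric roles. Proposition 3.1 is a modest extension of these collapse results. The new contributions are the simplex structure, the edge formula, the identification of the merged classes, the collapse conditions and the dimension gap.

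**Comparing with results for other losses.** Nguyen et al. (2026) treat contrastive losses with $k$ independent negatives. They prove that the optimal rank is at most $C-1$, and give a sufficient condition for collapse with one majority class and equal minority classes. Their loss differs from (1), so their theorems are not special cases of ours. For (1), we determine the rank and give necessary and sufficient conditions for arbitrary class sizes. In the cross-entropy model of Fang et al. (2021), minority classifiers merge as the imbalance grows, for any number of majority classes. Theorem 4.2 shows that SupCon behaves differently.

**What remains open.** When $d<r$ we prove only class collapse. In that regime even the balanced problem is a question about spherical codes. We also do not treat the expected mini-batch loss, whose stationarity conditions do not have the form (B1).

## A Proof of Structural Results

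### A.1 Collapse within classes

*Proof of Proposition 3.1.* Let sample $i$ belong to class $c$, and let $\mu_i\le1$ be the average of $z_i^\top z_p$ over $p\in P(i)$. The $i$-th term of (1) is

$$
\log\Big(\sum_{p\in P(i)}e^{\beta(z_i^\top z_p-\mu_i)}+\sum_{l\notin\text{class }c}e^{\beta(z_i^\top z_l-\mu_i)}\Big)\ \ge\ \ell_i:=\log\Big(n_c-1+\sum_{l\notin\text{class }c}e^{\beta(z_i^\top z_l-1)}\Big).
$$

We used Jensen's inequality on the first sum and $\mu_i\le1$ on the second. The inequality is strict if $\mu_i<1$.

Independently for each class $c$, choose a member uniformly at random and let $u_c$ be its vector. Given that class $c$ chose sample $i$, the expectation of $n_c-1+\sum_{j\ne c}n_je^{\beta(u_c^\top u_j-1)}$ is $e^{\ell_i}$. By concavity of the logarithm, the Gram matrix $Z$ of the $u_c$ satisfies

$$\mathbb E\,F(Z)\le\sum_i\ell_i\le\mathcal L_{\rm SC}(z).$$

If $z$ is not class-collapsed, then some $\mu_i<1$. Some choice of representatives therefore has strictly smaller loss. ∎

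### A.2 Solving the balance equations

For a solution, put $w_c=n_ca_c$ and $W=\sum_cw_c$. Then (B3) says $Zw=0$, or equivalently

$$\sum_jw_jL_{cj}=\beta W\quad\text{for every }c.\tag{2}$$

By (B1) all $L_{cj}\ge0$, and by (2) every row of $L$ has a positive entry.

**Lemma A.1.** *The balance equations have a solution. For any solution and any correlation matrix $Z'\ne Z$, we have $F(Z')>F(Z)$.*

*Proof.* Regard $F$ as a function of $L=(L_{cj})_{c<j}\ge0$, and note that $F\ge0$. For $w\in[0,\infty)^C$ with sum $W$, let

$$
\Lambda(L,w)=F-\frac\beta2w^\top Zw=F+\sum_{c<j}w_cw_jL_{cj}-\frac\beta2W^2,\qquad g(w)=\inf_{L\ge0}\Lambda(L,w).
$$

The function $g$ is finite and upper semicontinuous. Taking $L=0$ gives $g(w)\le n\log(n-1)-\beta W^2/2$. So $g$ has a maximizer $w$.

*The maximizer is positive.* Suppose not, and let $I$ be the set of pairs with $w_cw_j=0$. Obtain $w'$ by replacing the zero coordinates of $w$ by a small $\eta>0$. With $D$ defined by (B2), on the cube $0\le E_{cj}\le1$ we have

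$$\frac{\partial F}{\partial E_{cj}}=n_cn_j\Big(\frac1{D_c}+\frac1{D_j}\Big)\ge\frac1n .$$

Thus sending $L_{cj}\to\infty$ for all pairs in $I$ lowers $F$ by at least $\frac1n\sum_IE_{cj}$. It leaves the other terms of $\Lambda(L,w)$ unchanged. Consequently

$$
g(w')\ge g(w)-\frac\beta2(W'^2-W^2)+\sum_{\{c,j\}\in I}\ \inf_{y\ge0}\Big(\frac{e^{-y}}n+w'_cw'_jy\Big).
$$

For $b=w'_cw'_j\le1/n$, the infimum equals $b(1+\log\frac1{nb})$. If $w\ne0$, the sum has order $\eta\log(1/\eta)$, while $W'^2-W^2=O(\eta)$. If $w=0$, the two orders are $\eta^2\log(1/\eta)$ and $\eta^2$. In both cases $g(w')>g(w)$ for small $\eta$, a contradiction.

*Stationarity.* For positive $w$, the function $\Lambda(\cdot,w)$ is strictly convex and coercive. Its unique minimizer is characterized by

$$n_cn_jE_{cj}\Big(\frac1{D_c}+\frac1{D_j}\Big)\le w_cw_j,\qquad\text{with equality if }L_{cj}>0.$$

This is (B1) with $a_c=w_c/n_c$. The minimizer satisfies $\sum_{c<j}w_cw_jL_{cj}\le n\log(n-1)$, so it stays in a fixed compact set as $w$ varies locally.

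Danskin's theorem (1967) says that the minimum of a $C^1$ function over a fixed compact set is differentiable in the parameter wherever the minimizer is unique, with gradient equal to the partial gradient at that minimizer. Hence $0=\nabla g(w)=-\beta Zw$, which is (B3).

*Optimality.* For any solution, (B1) and (B2) say that $L$ minimizes $\Lambda(\cdot,w)$. A correlation matrix $Z'\ne Z$ has $L'\ge0$ and $w^\top Z'w\ge0$. Therefore $F(Z')\ge\Lambda(L',w)>\Lambda(L,w)=F(Z)$. ∎

### A.3 The light classes coincide

Fix a solution. We do not yet know that $Z\succeq0$. The definition of $H$ gives, for all $c$ and $j$,

$$-\log H_{cj}=\frac{s_c+s_j}2+\varphi_{cj},\qquad\varphi_{cj}:=\log\frac{D_c+D_j}{2\sqrt{D_cD_j}}\ge0.\tag{3}$$

For positive scalars $x,y$, let $e_j(x,y)=\min\{1,\ xa_j\,yD_j/(y+D_j)\}$. Then $E_{cj}=e_j(a_c,D_c)$ for $j\ne c$. This also holds for $j=c$ when $c$ is light. We use two monotonicity properties.

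- **(M1)** $e_j$ is nondecreasing in each argument, and strictly increasing in each while its value is below $1$.
- **(M2)** $e_j(x,y)/y$ is nondecreasing in $x$ and strictly decreasing in $y$.

**Lemma A.2.** *Let $b\ne c$, and suppose that $b$ is light or $E_{bc}=1$. If $D_c<D_b$, then $a_c<a_b$.*

*Proof.* Suppose $a_c\ge a_b$. By (M2), $E_{cj}/D_c>E_{bj}/D_b$ for $j\notin\{b,c\}$. Also $E_{bc}/D_c>1/D_b$. This is clear if $E_{bc}=1$, and it is (M2) with $j=b$ if $b$ is light. Hence

$$\frac{n_c-1+n_bE_{bc}}{D_c}>\frac{n_c-1+n_b}{D_b}\ge\frac{n_b-1+n_cE_{bc}}{D_b}.$$

Adding the inequalities for $j\notin\{b,c\}$ with weights $n_j$, and using (B2), gives $1>1$. ∎

**Lemma A.3.** *All light classes have the same pair $(a_c,D_c)$. For $b\ne c$, we have $E_{bc}=1$ if and only if both classes are light.*

*Proof.* Let $b,c$ be light. By Lemma A.2 we may name them so that $a_c\le a_b$ and $D_c\le D_b$. If the pairs differ, (M1) gives $L_{cj}\ge L_{bj}$ for every $j$, strictly whenever $L_{cj}>0$. This contradicts (2). So the pairs agree, and $H_{bc}=H_{bb}\ge1$.

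If both classes are heavy, (3) gives $H_{bc}<1$.

Finally, let $b$ be light and $c$ heavy, so that $a_c^2D_c<2\le a_b^2D_b$. Suppose $E_{bc}=1$. If $D_c>D_b$, then $a_c<a_b$, which contradicts Lemma A.2 with the roles exchanged. So $D_c\le D_b$. Then $a_c<a_b$: this follows directly if $D_c=D_b$, and from Lemma A.2 otherwise.

By (M1), $L_{cj}\ge L_{bj}$ for $j\notin\{b,c\}$, strictly whenever $L_{cj}>0$. For $j\in\{b,c\}$ both entries vanish. This again contradicts (2). ∎

In particular, some class is heavy. Relabeling any set of light classes as one class preserves the balance equations, because these classes have the same parameters and the same row of $Z$.

If there are light classes, relabel them all as one class $0$, whose size $n_0$ is their total size. Let $V$ be the resulting set of classes. For distinct $c,j\in V$ we now have

$$E_{cj}=H_{cj}<1.$$

We also have

$$w_c\le W/2\quad\text{for all }c\in V.\tag{4}$$

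Indeed, (2) in row $j$ gives $L_{cj}\le\beta W/w_c$. Then (2) in row $c$ gives $\beta W\le(W-w_c)\beta W/w_c$.

### A.4 Comparing the light class with a heavy class

In this subsection we assume that class $0$ exists. Fix a heavy class $c$, and write $J=V\setminus\{0,c\}$, $E=E_{0c}$ and $L=L_{0c}>0$. The set $J$ may be empty.

**Lemma A.4.** $D_c\ge D_0$.

*Proof.* Suppose $\gamma:=D_0/D_c>1$. By Lemma A.2, $\alpha:=\log(a_0/a_c)>0$. Define

$$
\lambda=\frac\gamma{1+\gamma},\quad\theta_j=\frac{D_j}{D_0+D_j},\quad W_J=\sum_{j\in J}w_j,\quad\Theta=\sum_{j\in J}w_j\theta_j,\quad\delta=w_c-w_0.
$$

For $j\in J$,

$$R_j:=\frac{E_{0j}}{E_{cj}}=e^\alpha\big(1+(\gamma-1)\theta_j\big)\le\gamma e^\alpha.$$

We will obtain opposite inequalities from (B3) and (B2).

*Consequence of (B3).* Subtracting rows $c$ and $0$ of (2), and using concavity of the logarithm, gives

$$\delta L=\sum_{j\in J}w_j\log R_j\ge\alpha W_J+\Theta\log\gamma.\tag{5}$$

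Thus $\delta\ge0$. Also $\delta\le W_J$ by (4). Since $E=2H_{00}e^{-\alpha}/(1+\gamma)$ and $H_{00}\ge1$,

$$L\le\alpha+\log\frac{1+\gamma}2\le\alpha+\lambda\log\gamma.$$

The last step holds because $y\mapsto\log\frac{1+e^y}2$ is convex, vanishes at $0$, and has derivative $\lambda$ at $y=\log\gamma$. Substituting these bounds on $\delta$ and $L$ into (5) gives $\Theta\le\lambda W_J$. Using (5) once more,

$$\alpha\Theta\le\lambda\alpha W_J\le\lambda\delta L.\tag{6}$$

*Consequence of (B2).* Dividing rows $0$ and $c$ of (B2) by $D_0$ and $D_c$ gives

$$\sum_{j\in J}n_j\Big(\frac{E_{0j}}{D_0}-\frac{E_{cj}}{D_c}\Big)=\frac{n_c-1+n_0E}{D_c}-\frac{n_0-1+n_cE}{D_0}.\tag{7}$$

The left side is

$$a_0\sum_{j\in J}w_j\theta_j\Big(1-\frac\gamma{R_j}\Big)\le a_0\Theta(1-e^{-\alpha})\le a_0\alpha\Theta.$$

The right side is

$$\frac{(n_c-n_0)(\gamma-E)+(\gamma-1)\big(n_0(1+E)-1\big)}{D_0},$$

and the second term of the numerator is positive. We have $n_c-n_0=w_c/a_c-w_0/a_0\ge\delta/a_c$ and $a_0a_cD_0=E(1+\gamma)$. So the right side of (7) strictly exceeds

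$$\frac{\delta(\gamma-E)}{a_cD_0}=a_0\delta\,\frac{\gamma e^L-1}{1+\gamma}\ge a_0\delta\lambda(e^L-1)\ge a_0\lambda\delta L.$$

Hence $\alpha\Theta>\lambda\delta L$, contradicting (6). ∎

Now define

$$t_c=\frac{D_c}{D_0}\ge1,\qquad p_c=\frac{n_cE_{0c}}{D_0},\qquad X_c=\frac{a_0a_cD_c}2,\qquad\xi_c=-\log X_c.$$

By (B2), $\sum_{c\ne0}p_c<1$. Direct substitution gives

$$X_c=E\,\frac{1+t_c}2,\qquad H_{00}H_{cc}=\frac{X_c^2}{t_c}.\tag{8}$$

**Lemma A.5.** *We have $n_c>n_0$, and*

$$X_c\le p_c+(1-p_c)E_{0c}<1,\tag{9}$$

$$w_cs_c+(W-w_0)s_0\ge W\xi_c>0.\tag{10}$$

*Proof.* For $j\in J$, Lemma A.4 gives

$$X_c\frac{E_{cj}}{D_c}=H_{cc}\,\frac{a_0a_jD_j}{D_c+D_j}\le H_{cc}\frac{E_{0j}}{D_0}.$$

By (8), $X_c/t_c\le E$, that is, $X_c/D_c\le E/D_0$. Therefore

$$X_c\,\frac{n_c-1+n_0E}{D_c}\le p_c+E\,\frac{n_0-1}{D_0}.$$

Add to this the inequalities for $j\in J$ with weights $n_j$, and apply (B2) on both sides. We obtain

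$$X_c\le p_c+(1-p_c)\max\{E,H_{cc}\}<1.$$

Then (8) and $H_{00}\ge1$ give $H_{cc}\le X_c^2/t_c\le X_c/t_c\le E$. This proves (9).

For every $j\in V$, including $0$ and $c$,

$$\frac{H_{0j}}{H_{cj}}=\frac{a_0D_0}{a_cD_c}\cdot\frac{D_c+D_j}{D_0+D_j}\ge\frac{H_{00}}{X_c}=e^{\xi_c-s_0}>1.\tag{11}$$

Row $i$ of (2) can be written as $-\sum_{j\in V}w_j\log H_{ij}=\beta W+w_is_i$. Subtracting row $0$ from row $c$ and using (11) gives $w_cs_c-w_0s_0\ge W(\xi_c-s_0)$. This is (10).

Finally,

$$0\le D_c-D_0=(n_c-n_0)(1-E)+\sum_{j\in J}n_j(E_{cj}-E_{0j}).$$

Every term of the last sum is negative by (11). So $n_c\ge n_0$, and equality requires $J=\emptyset$ and $D_c=D_0$. In that case (4) gives $w_c=w_0$. Then $a_c=a_0$ and $s_c=s_0$, which is impossible. ∎

### A.5 Proof of Theorem 3.3

Work with the matrix $Z$ indexed by $V$. Let $x\in\mathbb R^V$ be nonzero with $\sum_cx_c=0$. By (3),

$$L_{cj}=\frac{s_c+s_j}2+\varphi_{cj}-s_c\mathbf 1_{\{c=j\}}.$$

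Terms depending on only one index vanish in the quadratic form, so

$$\beta\,x^\top Zx=-x^\top Lx=\sum_cs_cx_c^2-\sum_{c,j}x_cx_j\log(D_c+D_j).$$

The identity $\log y=\int_0^\infty(e^{-v}-e^{-yv})\,dv/v$ gives the classical inequality (see Berg et al., 1984)

$$-\sum_{c,j}x_cx_j\log(D_c+D_j)=\int_0^\infty\Big(\sum_cx_ce^{-D_cv}\Big)^2\frac{dv}v\ge0.$$

If all classes are heavy, it follows that $x^\top Zx>0$. Otherwise, the Cauchy–Schwarz inequality gives

$$x_0^2=\Big(\sum_{c\ne0}x_c\Big)^2\le(W-w_0)\sum_{c\ne0}\frac{x_c^2}{w_c}.$$

Since $s_0\le0$, inequality (10) yields

$$\sum_cs_cx_c^2\ge\sum_{c\ne0}\frac{x_c^2}{w_c}\big(w_cs_c+(W-w_0)s_0\big)>0.$$

So again $x^\top Zx>0$.

Every vector in $\mathbb R^V$ is a multiple of $w$ plus a vector with zero sum, and $Zw=0$. Hence $Z\succeq0$, and its kernel is spanned by $w$. The original $C\times C$ matrix is obtained by repeating a row and column, so it is a correlation matrix of rank $|V|-1$. By Lemma A.1 it is the unique minimizer of $F$.

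Up to scale, the only linear relation among the vertices is $\sum_{c\in V}w_cu_c=0$. Its coefficients are positive, which proves part 1. Part 2 follows from (B1) and (3). Part 3 follows from Lemmas A.3 and A.5, and part 5 from Proposition 3.1.

For uniqueness, any two solutions have the same $Z$, and hence the same $D$. In each solution, $a$ is constant on classes that share a vertex, and the vertex weights span the kernel found above. So the two vectors $a$ are proportional. Any pair with $E_{cj}<1$ forces the factor to be $1$.

For part 4, classes that share a vertex are light, and relabeling them gives a solution in which their union is light. Conversely, suppose the union is light for the new sizes. Give each of its parts the parameters $(a,D)$ of the union. Then $E=1$ between the parts, and the balance equations hold for the original sizes. Uniqueness completes both directions. ∎

## B Proofs for Minority Collapse

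### B.1 Proof of Theorem 4.1

We keep the notation of Appendix A.4. There are $r$ heavy classes, and $n_0=m$. All sums below run over the heavy classes. Put $v_c=w_c/W$ and $L_c=L_{0c}$. Then

$$\sum v_c<1,\qquad\sum p_c<1,\qquad\sum v_cL_c=\beta,$$

where the last identity is row $0$ of (2).

Since $s_0\le0$ and $W-w_0\ge w_c$, inequality (10) gives $\xi_c\le v_c(s_c+s_0)$. By (8),

$$s_c+s_0=2\xi_c+\log t_c,\qquad L_c=\xi_c+\log\frac{1+t_c}2.$$

Hence $s_c+s_0\le2L_c$ and $s_c+s_0\le L_c+\xi_c+\log2$. Summing the resulting bounds on $\xi_c$ gives

$$\sum\xi_c\le2\beta,\qquad\sum\frac{\xi_c}{L_c}\le2,\qquad\sum(1-v_c)\xi_c\le\beta+\log2.\tag{12}$$

*Part 1.* By (9),

$$\xi_c\ge1-X_c\ge(1-p_c)(1-e^{-L_c})\ge(1-p_c)\frac{L_c}{1+L_c}.$$

Therefore $r-1<\sum(1-p_c)\le\sum\xi_c(1+1/L_c)\le2\beta+2$.

*Part 2.* At most $2T$ classes have $v_c>1/T$ or $p_c>1/T$. Discard them. For the others, (9) gives $\xi_c\ge h(L_c)$, where

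$$h(y)=-\log\big(1/T+(1-1/T)e^{-y}\big).$$

The function $h$ is increasing and concave, with $h(0)=0$ and $h(\log T)\ge\log(T/2)\ge\frac12\log T$. A remaining class with $L_c\le\log T$ thus has $\xi_c/L_c\ge1/2$. By (12) there are at most four such classes.

At least $r-2T-4$ classes are left, and each has $(1-v_c)\xi_c\ge(1-1/T)\log(T/2)$. All terms of the last sum in (12) are nonnegative, so part 2 follows.

*Part 3.* Row $0$ of (B3) reads $w_0=\sum w_c(-Z_{0c})$. Multiply it by $a_0$. Since class $0$ is light, $a_0w_0=ma_0^2\ge2m/D_0$. By Lemma A.4,

$$a_0w_c=n_cE_{0c}\Big(\frac1{D_0}+\frac1{D_c}\Big)\le\frac{2n_cE_{0c}}{D_0}.$$

Dropping the terms with $Z_{0c}\ge0$, we get

$$m\le\sum_{c:\,Z_{0c}<0}n_c|Z_{0c}|\,e^{-\beta(1+|Z_{0c}|)}\le(n-m)\frac{e^{-\beta-1}}\beta,$$

because $ye^{-\beta y}\le1/(e\beta)$ for all $y\ge0$. ∎

### B.2 Proofs of Theorem 4.2 and Corollary 4.3

*Proof of Theorem 4.2.* Relabel the minority as one class $0$ of size $m$. By Theorem 3.3(4), the minority merges exactly when $H_{00}\ge1$ for the new sizes.

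By uniqueness, the majority classes have common parameters $(a_1,D_1)$. They are heavy. Otherwise class $0$ would be heavy, and Theorem 3.3(3) would give $KN<m$. So the relabeled problem has $K+1$ distinct vertices and rank $K$.

*Part 1.* With two classes, (B3) forces $Z_{01}=-1$ and $ma_0=Na_1$. Thus $D_0=m-1+Nq$, $D_1=N-1+mq$ and $a_0a_1=q(1/D_0+1/D_1)$. It follows that

$$H_{00}=\frac{Nq}{2m}\Big(1+\frac{D_0}{D_1}\Big).$$

*Part 2.* Put $x=-Z_{01}$. Equations (B3) are equivalent to

$$x=\frac{ma_0}{KNa_1},\qquad1+(K-1)Z_{12}=Kx^2.$$

Since $Z_{12}<1$, we have $x\in(0,1)$. Moreover $E_{01}=A$, $E_{12}=B$, and $D_1/D_0=t$ by (B2). Equations (B1) become

$$a_1^2=\frac{2B}{D_1},\qquad a_0a_1=\frac{A(1+t)}{D_1}.$$

Substituting them into the formula for $x$ gives $2KNxB=mA(1+t)$. Conversely, each root in $(0,1)$ defines a solution of the balance equations through these formulas, so the root is unique. At that root,

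$$H_{00}=\frac{A^2(1+t)^2}{4Bt}.\tag{13}$$

*Part 3.* Since $D_0\ge KNA$ and $D_1\le(K+1)N$, we have

$$mA(1+t)\le3m\quad\text{for all }x\in[0,1].\tag{14}$$

Also $B\ge e^{-\beta K/(K-1)}$. So the root tends to $0$ as $N/m\to\infty$. Then $t\to t_K$, and (13) tends to $\Gamma_K$.

*Part 4.* The hypothesis implies $\beta>5$. At $x=0$, the left side of the root equation is smaller than the right side. At $x=1/\beta$, the left side is at least $2Km\ge4m$, which exceeds the right side by (14). So the root is below $1/\beta$.

At the root we therefore have $A\ge e^{-\beta-1}$ and $B\le e^{1-\beta K/(K-1)}$. Also $m\le Ne^{-\beta}/\beta\le NA$, so $D_0\le2KNA$. Together with $D_1\ge N/2$, this gives $t\ge1/(4KA)$. By (13),

$$H_{00}\ge\frac{A^2t}{4B}\ge\frac A{16KB}\ge\frac{e^{\beta/(K-1)}}{16e^2K}\ge1,$$

since $16e^2<120$. ∎

*Proof of Corollary 4.3.* Let $K$ be the largest integer with $(K-1)\log(120K)\le\beta$. Then $K=(1+o(1))\beta/\log\beta$. Take two minority classes of size $2$ and $K$ majority classes of size $N=\lceil4\beta e^{\beta K/(K-1)}\rceil$. By Theorem 4.2(4), the minority merges and $r=K$. Since $e^{\beta/(K-1)}=\beta^{1+o(1)}$, we have $n/m=e^\beta\beta^{3+o(1)}$. This proves both lower bounds.

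Let $r^*$ be the largest possible dimension. It is finite by Theorem 4.1(1), and it tends to infinity by the construction above. Applying Theorem 4.1(2) with $T=r^*/\log r^*$ gives $(1-o(1))\,r^*\log r^*\le\beta+\log2$. Hence $r^*\le(1+o(1))\beta/\log\beta$. The upper bound on $m/n$ follows from Theorem 4.1(3). ∎
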